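# A short proof of global convergence for a QP-free algorithm for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Li, Yang and Jian for their QP-free algorithm, with one sign in the algorithm corrected to the one their own analysis uses. Under their rank and boundedness assumptions, and with the commuting scaling matrices that the algorithm requires, either the iteration stops at a KKT point or every accumulation point is stationary. Only first derivatives are needed. For the sign as printed, the same proof covers every feasible accumulation point, and a two-variable example shows that the unrestricted statement is false.

**MSC:** Primary 90C30; secondary 90C22

**Keywords:** nonlinear semidefinite programming; QP-free algorithm; Armijo line search; global convergence

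## 1 Introduction

This paper concerns the nonlinear semidefinite program

$$
\min f(x)\quad\text{s.t.}\quad \mathcal A(x)\preceq 0,\quad h(x)=0. \tag{1.1}
$$

Here $\mathcal S^m$ is the space of real symmetric $m\times m$ matrices, and $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, $\mathcal A:\mathbb R^n\to\mathcal S^m$ are of class $C^1$.

QP-free methods obtain their search directions from systems of linear equations. For nonlinear programming they were developed by Panier *et al.* [1] and Herskovits [2], among others. Aroztegui *et al.* [3] gave such a method for a semidefinite constraint without equalities, Canelas *et al.* [4] treated second-order cone constraints, and Tang *et al.* [5] recently gave a Riemannian version. Li, Yang and Jian [6] proposed a QP-free algorithm for (1.1) with an $\ell_1$ merit function. Their main result [6, Theorem 4.1] says that, under assumptions A1–A5 recalled below, the algorithm either stops at a KKT point or has only stationary accumulation points.

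The only earlier proof of that theorem known to us is the one in [6]. Its convergence section has eight lemmas. The principal one constructs a uniform feasible step from a second-order expansion, a Lyapunov-type lemma and eigenvalue perturbation estimates. We need no such construction. If the steps tend to zero while the directions do not, the last rejected trial steps produce a null vector of the limiting constraint matrix on which the directional derivative of $\mathcal A$ is nonnegative. The linear system says that this derivative is negative. One entrywise identity supplies this fact and all the other matrix analysis.

Several ingredients are classical. Passing to the limit in the last rejected step is the standard treatment of the Armijo rule [7, Proposition 1.2.1]. Testing a direction on the null space of $\mathcal A(x)$ comes from first-order theory for semidefinite programs [8], and simultaneous diagonalization of commuting pairs is familiar from interior point methods [9]. The descent estimate and the treatment of the penalty parameter follow [6]. Everything we use is proved below.

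One correction to [6] is unavoidable. Formula (3.13) there contains $\nabla f^Td+\mu^Th$, but the proof of Lemma 4.8 there applies to it an identity that holds for $\nabla f^Td-\mu^Th$. We prove the full theorem with the minus sign. With the printed plus sign, we prove it for all feasible accumulation points and show that it can fail for the others. The two versions coincide when there are no equality constraints.

Section 2 contains the matrix lemma, and Section 3 states the algorithm and shows that it is well defined. Section 4 proves convergence. Section 5 gives the counterexample, which is not needed for the proof, and Section 6 concludes.

## 2 Preliminaries

For $X,Y\in\mathcal S^m$, write $\langle X,Y\rangle=\operatorname{Tr}(XY)$ and $X\circ Y=\frac12(XY+YX)$. Let $D\mathcal A(x)d=\sum_i d_i\,\partial\mathcal A(x)/\partial x_i$, and let $D\mathcal A(x)^*$ be the adjoint map. The columns of $\nabla h(x)$ are the gradients $\nabla h_j(x)$.

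**Lemma 2.1** *Let $S,A,Y,\Lambda\in\mathcal S^m$ satisfy $S\succ0$, $A\preceq0$, $SA=AS$ and*

$$S\circ Y+A\circ\Lambda=0.$$

*Then*

1. *$\langle Y,\Lambda\rangle\ge0$;*
2. *$v^TAv=0$ implies $v^TYv=0$;*
3. *$Y=0$ implies $\Lambda A=0$.*

*Proof* Choose an orthonormal basis in which $S=\operatorname{diag}(s_i)$ and $A=\operatorname{diag}(a_i)$. The equation becomes

$$
Y_{ij}=c_{ij}\Lambda_{ij},\qquad c_{ij}=-\frac{a_i+a_j}{s_i+s_j}\ge0, \tag{2.1}
$$

and $c_{ij}=0$ exactly when $a_i=a_j=0$. Thus $\langle Y,\Lambda\rangle=\sum c_{ij}\Lambda_{ij}^2\ge0$. If $v^TAv=0$, then $v_i=0$ whenever $a_i\ne0$, so $c_{ij}v_iv_j=0$ for all $i,j$. This gives (2). If $Y=0$, then $\Lambda_{ij}=0$ whenever $a_j\neq0$, which gives (3). □

Part (1) is essentially [6, Lemma 2.4], where it is credited to [3].

**Definition 2.1** A point $x$ is a *KKT point* of (1.1) if some $\Lambda\succeq0$ and $\mu\in\mathbb R^l$ satisfy

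$$
\nabla f(x)+D\mathcal A(x)^*\Lambda+\nabla h(x)\mu=0,\quad \Lambda\mathcal A(x)=0,\quad \mathcal A(x)\preceq0,\quad h(x)=0. \tag{2.2}
$$

## 3 The algorithm

Call $(x,H,S)\in\mathbb R^n\times\mathcal S^n\times\mathcal S^m$ *admissible* if $\mathcal A(x)\preceq0$, $H\succ0$, $S\succ0$, and $S$ commutes with $\mathcal A(x)$. For such a triple and a number $\tau\ge0$, consider the square linear system in $(d,\Lambda,\mu)\in\mathbb R^n\times\mathcal S^m\times\mathbb R^l$:

$$
Hd+D\mathcal A(x)^*\Lambda+\nabla h(x)\mu=-\nabla f(x), \tag{3.1a}
$$

$$
S\circ\bigl(D\mathcal A(x)d+\tau I\bigr)+\mathcal A(x)\circ\Lambda=0, \tag{3.1b}
$$

$$
\nabla h(x)^Td=-h(x). \tag{3.1c}
$$

Its coefficient matrix does not depend on $\tau$. Systems (3.8) and (3.9) of [6] are instances of (3.1) written in svec coordinates, with $S$ denoted by $\bar\Lambda$. In our notation, the rank assumption of [6] reads as follows.

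**A1** Whenever $\mathcal A(x)\preceq0$, the equations $D\mathcal A(x)^*\Lambda+\nabla h(x)\mu=0$ and $\mathcal A(x)\circ\Lambda=0$ imply $(\Lambda,\mu)=0$.

**Lemma 3.1** *Assume A1, and let $(x,H,S)$ be admissible. Then (3.1) is nonsingular, and its solution for $\tau=0$ satisfies*

$$
\mu^Th(x)-\nabla f(x)^Td\ge d^THd. \tag{3.2}
$$

*Proof* Take any solution with $\tau=0$. Multiplying (3.1a) by $d^T$ and using (3.1c) gives

$$\mu^Th(x)-\nabla f(x)^Td=d^THd+\langle D\mathcal A(x)d,\Lambda\rangle .$$

The last term is nonnegative by Lemma 2.1(1), which proves (3.2). For the homogeneous system, the same computation gives $0\ge d^THd$. Hence $d=0$, and then $(\Lambda,\mu)=0$ by A1. □

The merit function is $P(x;\sigma)=f(x)+\sigma\|h(x)\|_1$.

**Algorithm A**

*Parameters.* $\alpha\in(0,\frac12)$; $\beta,\xi\in(0,1)$; $\sigma_{-1},\rho_1,\rho_2>0$.

*Initialization.* Take an admissible $(x^0,H_0,S_0)$ with $\mathcal A(x^0)\prec0$, and put $k=0$.

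*Step 1.* Solve (3.1) at $(x^k,H_k,S_k)$ with $\tau=0$ to obtain $(d^{k0},\Lambda^{k0},\mu^{k0})$. Stop if $d^{k0}=0$.

*Step 2.* Solve the same system with $\tau=\|d^{k0}\|$ to obtain $(d^{k1},\Lambda^{k1},\mu^{k1})$.

*Step 3.* Put $g_{ki}=\nabla f(x^k)^Td^{ki}$ for $i=0,1$, $r_k=(\mu^{k0})^Th(x^k)$ and $\theta_k=|g_{k0}-r_k|$. Define

$$
\delta_k=\begin{cases}
1-\xi, & g_{k1}\le0,\\
1, & 0<g_{k1}\le g_{k0},\\
\min\Bigl\{\xi,\ \dfrac{(1-\xi)\theta_k}{g_{k1}-g_{k0}}\Bigr\}, & \text{otherwise},
\end{cases} \tag{3.3}
$$

$$
(d^k,\Lambda^k,\mu^k)=(1-\delta_k)(d^{k0},\Lambda^{k0},\mu^{k0})+\delta_k(d^{k1},\Lambda^{k1},\mu^{k1}).
$$

*Step 4.* Put $\bar\sigma_k=(3-\xi)\|\mu^{k0}\|_\infty+\rho_1$. If $\bar\sigma_k>\sigma_{k-1}$, let $\sigma_k=\max\{\bar\sigma_k,\sigma_{k-1}+\rho_2\}$. Otherwise let $\sigma_k=\sigma_{k-1}$.

*Step 5.* Put $\Delta_k=\nabla f(x^k)^Td^k-\sigma_k\|h(x^k)\|_1$. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

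$$
P(x^k+td^k;\sigma_k)\le P(x^k;\sigma_k)+\alpha t\Delta_k, \tag{3.4}
$$

$$
\mathcal A(x^k+td^k)\prec0. \tag{3.5}
$$

*Step 6.* Put $x^{k+1}=x^k+t_kd^k$. Choose $H_{k+1}\succ0$, and choose $S_{k+1}\succ0$ commuting with $\mathcal A(x^{k+1})$. Increase $k$ by one and go to Step 1.

By linearity, $(d^k,\Lambda^k,\mu^k)$ solves (3.1) with

$$\tau=\tau_k:=\delta_k\|d^{k0}\|.$$

In particular $d^k$ satisfies (3.1c), so $\Delta_k$ is the change in the linearized merit function used in [6, (3.15)].

**Remark 3.1** The algorithm printed in [6] has $\theta_k=|g_{k0}+r_k|$. We call that version **Algorithm A⁺** and treat both versions together.

**Remark 3.2** Commutation is required in Step 6 of [6] and is used in the analysis there. The particular update described in that step guarantees it when $S_0$ is a multiple of $I$, as in the experiments of [6]. We allow any update that meets the requirement.

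Put $q_k=r_k-g_{k0}$. By (3.2) and the definition of $\theta_k$,

$$
q_k\ge (d^{k0})^TH_kd^{k0},\qquad
\theta_k=q_k\ \text{ in A},\qquad |\theta_k-q_k|\le2|r_k|\ \text{ in A}^+. \tag{3.6}
$$

**Lemma 3.2** *Assume A1. In either version, if $d^{k0}=0$, then $x^k$ is a KKT point. Otherwise*

$$
\Delta_k\le-\xi q_k<0, \tag{3.7}
$$

*and the step size $t_k$ exists.*

*Proof* If $d^{k0}=0$, Lemma 2.1(3) gives $\Lambda^{k0}\mathcal A(x^k)=0$. Since $\mathcal A(x^k)\prec0$, we have $\Lambda^{k0}=0$, and (3.1) gives the KKT conditions.

Now let $d^{k0}\ne0$. In the three cases of (3.3), the number $\nabla f(x^k)^Td^k=g_{k0}+\delta_k(g_{k1}-g_{k0})$ is at most

$$\xi g_{k0},\qquad g_{k0},\qquad g_{k0}+(1-\xi)\theta_k,$$

respectively. Since $g_{k0}=r_k-q_k$, $q_k>0$ and $\theta_k\le q_k+2|r_k|$, each of these is at most $-\xi q_k+(3-\xi)|r_k|$. Step 4 ensures that $(3-\xi)|r_k|\le\sigma_k\|h(x^k)\|_1$, and (3.7) follows.

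By (3.1c), $h(x^k+td^k)=(1-t)h(x^k)+o(t)$. Therefore

$$
P(x^k+td^k;\sigma_k)=P(x^k;\sigma_k)+t\Delta_k+o(t)\qquad(t\downarrow0). \tag{3.8}
$$

Thus (3.4) holds for all small $t>0$. So does (3.5), by continuity. □

## 4 Global convergence

**Definition 4.1** ([6]) A point $x$ is a *stationary point* of (1.1) if (2.2) holds for some $\Lambda\in\mathcal S^m$ and $\mu\in\mathbb R^l$, with no sign condition on $\Lambda$.

We keep the numbering of the assumptions in [6].

**A2** The iterates $x^k$ lie in a compact set $\mathcal X$.

**A4** There are constants $0<\lambda^l<\lambda^s$ with $\lambda^lI\preceq S_k\preceq\lambda^sI$ for all $k$.

**A5** There are constants $a,b>0$ with $aI\preceq H_k\preceq bI$ for all $k$.

The remaining assumption, A3, asks for continuous second derivatives and will not be used. In the next two lemmas the sequence $\{x^k\}$ is infinite.

**Lemma 4.1** *Assume A1, A2, A4 and A5. In either version, the triples computed in Steps 1–3 are bounded, $\sigma_k$ is eventually constant, and $t_kq_k\to0$.*

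*Proof* The admissible triples $(x,H,S)$ that obey the bounds in A2, A4 and A5 form a compact set. On this set the coefficient matrix of (3.1) is continuous and, by Lemma 3.1, nonsingular. Its inverse is therefore bounded. This bounds the solutions in Step 1, then those in Step 2, and then their convex combinations in Step 3.

In particular $\bar\sigma_k$ is bounded. The penalty parameter changes only when $\sigma_{k-1}<\bar\sigma_k$, and it then grows by at least $\rho_2$. Hence it eventually equals a constant $\sigma$. From then on, (3.4) and (3.7) give

$$0\le\alpha\xi\,t_kq_k\le P(x^k;\sigma)-P(x^{k+1};\sigma).$$

Since $P(\cdot\,;\sigma)$ is bounded on $\mathcal X$, we obtain $\sum t_kq_k<\infty$. □

**Lemma 4.2** *Assume A1, A2, A4 and A5, and let $x^k\to x^*$ along a subsequence. For Algorithm A⁺, assume also that $h(x^*)=0$. Then $d^{k0}\to0$ along this subsequence.*

*Proof* Suppose not. Pass to a further subsequence on which $\|d^{k0}\|$ is bounded away from zero and

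$$(S_k,d^k,\Lambda^k,\tau_k)\to(S_*,d^*,\Lambda^*,\tau_*).$$

All limits below are taken along it. By (3.6) and A5, $q_k\ge c$ for some $c>0$. Also $\theta_k-q_k\to0$ by (3.6), since in version A⁺ the hypothesis $h(x^*)=0$ gives $r_k\to0$. As $g_{k1}-g_{k0}$ is bounded, (3.3) yields $\liminf\delta_k>0$. Hence $\tau_*>0$.

Lemma 4.1 gives $t_k\to0$. So for large $k$ the trial step $\hat t_k=t_k/\beta$ was rejected. The remainder in (3.8) is uniform in $k$, because $x^k,d^k,\sigma_k$ are bounded and $\nabla f,\nabla h$ are uniformly continuous on bounded sets. Since $\Delta_k\le-\xi c$, the step $\hat t_k$ satisfies (3.4) for large $k$. It must therefore violate (3.5), so there is a unit vector $v_k$ with

$$
v_k^T\mathcal A(x^k)v_k<0\le v_k^T\mathcal A(x^k+\hat t_kd^k)v_k. \tag{4.1}
$$

By the scalar mean value theorem, $v_k^T\bigl(D\mathcal A(z^k)d^k\bigr)v_k>0$ for some $z^k$ between $x^k$ and $x^k+\hat t_kd^k$. Let $v$ be an accumulation point of $\{v_k\}$. Taking limits in this inequality and in (4.1), we get

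$$
v^T\mathcal A(x^*)v=0,\qquad v^T\bigl(D\mathcal A(x^*)d^*\bigr)v\ge0. \tag{4.2}
$$

On the other hand, $S_*\succ0$ commutes with $\mathcal A(x^*)\preceq0$, and (3.1b) passes to the limit. Lemma 2.1(2), with $Y=D\mathcal A(x^*)d^*+\tau_*I$, then gives

$$v^T\bigl(D\mathcal A(x^*)d^*\bigr)v=-\tau_*<0.$$

This contradicts (4.2). □

**Theorem 4.1** *Assume A1, A2, A4 and A5. Then Algorithm A either stops at a KKT point of (1.1), or generates an infinite sequence all of whose accumulation points are stationary points (possibly KKT points) of (1.1).*

*For Algorithm A⁺ the same statement holds, restricted to accumulation points $x^*$ with $h(x^*)=0$.*

*Proof* Lemma 3.2 covers finite termination. Otherwise, choose a subsequence on which

$$(x^k,S_k,\Lambda^{k0},\mu^{k0})\to(x^*,S_*,\Lambda,\mu).$$

Then $\mathcal A(x^*)\preceq0$, and $d^{k0}\to0$ by Lemma 4.2. The system in Step 1 becomes, in the limit,

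$$
\nabla f(x^*)+D\mathcal A(x^*)^*\Lambda+\nabla h(x^*)\mu=0,\qquad \mathcal A(x^*)\circ\Lambda=0,\qquad h(x^*)=0.
$$

By Lemma 2.1(3), $\Lambda\mathcal A(x^*)=0$. Thus (2.2) holds. □

## 5 A counterexample for the printed sign

The restriction on Algorithm A⁺ in Theorem 4.1 cannot be removed. The failure is a stall at the boundary, of the kind Wächter and Biegler [10] found for other interior point methods. Write $x=(u,y)$ and consider the convex problem

$$
\min\ y-\tfrac12u\quad\text{s.t.}\quad u^2-y\le0,\quad u-1=0. \tag{5.1}
$$

**Proposition 5.1** *Let $\beta=\frac12$ and $S_k\equiv1$, with the other parameters arbitrary. There are a starting point and matrices $H_k$ for which A1–A5 hold and Algorithm A⁺ converges to an infeasible point of (5.1).*

*Proof* The data are polynomials and $S_k\equiv1$, so A3 and A4 hold. A1 holds because the constraint gradients $(2u,-1)$ and $(1,0)$ are independent everywhere.

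Put $p=1-u$ and $w=y-u^2$. For $H=\operatorname{diag}(\eta,1)$, the solution of (3.1) is

$$
\Lambda=\frac{1+2up+\tau}{1+w},\qquad d=(p,\Lambda-1),\qquad \mu=\tfrac12-\eta p-2u\Lambda .
$$

Let $\lambda$ be the value of $\Lambda$ at $\tau=0$. With the index $k$ omitted, the quantities in Step 3 are

$$
g_0=\lambda-1-\tfrac p2,\qquad g_1=g_0+\frac{\sqrt{p^2+(\lambda-1)^2}}{1+w},\qquad r=-\tfrac p2+\eta p^2+2up\lambda .
$$

At each iterate choose

$$\eta=\frac{1+p-(1+2up)\lambda}{p^2},$$

so that $g_0+r=0$. At $u=w=0$ we have $\lambda=\eta=1$, $g_0=-\frac12$ and $g_1=\frac12$. By continuity, there is $\varepsilon\in(0,\frac14]$ such that

$$\lambda>0,\qquad \tfrac12\le\eta\le2,\qquad g_0<0<g_1$$

on the compact set $U=\{x:0\le u\le\varepsilon,\ 0\le w\le\varepsilon\}$.

Suppose $x^k\in U$ and $w_k>0$. Then $d^{k0}\neq0$, and the third case of (3.3) applies with $\theta_k=0$, so $d^k=d^{k0}$. Since $f$ and $h$ are affine, (3.8) has no remainder for $t\le1$, and (3.4) holds for every trial step. The value of $w$ at $x^k+td^k$ is

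$$w_k-t\lambda_kw_k-t^2p_k^2,$$

and a step is accepted exactly when this is positive. The step $t=1$ is rejected because $p_k^2\ge\frac9{16}>w_k$. Hence $2t_k$ was tried and rejected, which gives

$$w_k\le2t_k\lambda_kw_k+4t_k^2p_k^2\le4(w_k-w_{k+1}).$$

Together with the acceptance of $t_k$, this shows that

$$
0<w_{k+1}\le\tfrac34w_k,\qquad 0<u_{k+1}-u_k=t_kp_k<\sqrt{w_k}.
$$

Start from $x^0=(0,\varepsilon^2/64)$. Since $\sum_{j\ge0}(3/4)^{j/2}<8$, induction shows that all iterates stay in $U$. Thus A2 and A5 hold. Finally, $w_k\to0$ and $u_k$ increases to some $u_*\le\frac14$. So $x^k$ converges to a point $x^*$ with $h(x^*)\le-\frac34$. □

The example uses the freedom in the choice of $H_k$ that [6, Theorem 4.1] allows. It makes no claim about the BFGS update used in the experiments of [6].

## 6 Concluding remarks

Under A1, A2, A4 and A5, global convergence of the sign-corrected algorithm follows from the identity (2.1), the descent estimate (3.7) and the limit of the rejected steps in (4.1). No second derivatives or eigenvalue perturbation bounds are involved. The sign in Step 3 matters only for keeping $\delta_k$ away from zero. With the printed sign this can fail, and the iterates can then converge to an infeasible point.
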